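# Reweighted Online Learning: Tight Mistake Bounds for Sparse Classifiers on Euclidean Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighted schemes for linear Support Vector Machines (SVMs) aim to bring the benefits of an $l_0$ penalty to online learning, where restricted isometry assumptions are unavailable. We determine how much of this benefit can be obtained. For inputs in the Euclidean unit ball that some vector $u$ separates with margin one, we give a deterministic polynomial-time reweighted method that makes at most $9\Phi(u)$ mistakes. Here $\Phi(u)\le\min\{\|u\|_2^2,2\|u\|_1\}$ is the Huber penalty. For a $k$-sparse unit vector with margin $\gamma$ this gives $18\sqrt k/\gamma$ mistakes, compared with the Perceptron bound $1/\gamma^2$.

In high enough dimension, and for every profile of coefficient magnitudes, $\Phi$ is optimal up to absolute constants among deterministic linear learners. For unrestricted learners the optimum is instead the log-sum penalty. Under a hardness hypothesis on negatively spiked sparse PCA, no polynomial-time learner attains it.

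With one tuned parameter our method tolerates arbitrary noise, measured by the hinge loss. Combined with weight-dependent dropout, it attains the minimax order of square-loss regret over $l_1$-balls under a budget on the expected number of features, for bounded labels and high dimension. The method stores past examples and solves a convex program at each update.

**Keywords:** linear SVMs, online learning, reweighting, sparsity, mistake bounds, dropout.

## 1. Introduction

Many online classification problems have a huge number of features and inputs of bounded Euclidean length. Often a small part of the features suffices to classify well. Jumutc and Suykens [1] proposed to exploit this by adding iteratively reweighted penalties to Regularized Dual Averaging (RDA) [2]. Their weights are meant to imitate an $l_p$ penalty with $p\to0$, and they point out that the Restricted Isometry Property (RIP) cannot be checked on a stream.

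Their regret bounds refer to the reweighted objectives that the algorithm itself generates. This leaves open how much better a learner can *predict*, on arbitrary data, because the target is sparse.

Let $\|x_t\|_2\le1$ and $y_t\langle u,x_t\rangle\ge1$ for all $t$. The Perceptron makes at most $\|u\|_2^2$ mistakes [3], whether or not $u$ is sparse. We ask which penalties can replace $\|u\|_2^2$ in this bound. The answer involves two functions:

$$\Phi(u)=\sum_{|u^{(i)}|\le1}(u^{(i)})^2+\sum_{|u^{(i)}|>1}\big(2|u^{(i)}|-1\big),\qquad \Lambda(u)=\sum_i\log\big(1+(u^{(i)})^2\big).\tag{1}$$

The first is the Huber penalty. The second is the log-sum penalty, whose majorization gives the weights of the reweighted $l_2$-RDA method of [1].

We prove that, up to absolute constants and in high enough dimension, $\Phi$ is the optimal mistake bound for deterministic linear learners and $\Lambda$ is the optimal bound for unrestricted learners. We attain $\Phi$ in polynomial time by a reweighting scheme that tunes its own smoothing parameters.

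In particular, consider bounds of order $\|u\|_p^p$ with $0<p\le2$. Unrestricted learners achieve all of them. Deterministic linear learners achieve them exactly for $p\ge1$. Under Hypothesis 1 of Section 4.3, the threshold for polynomial-time learners is also $p=1$.

Section 2 reviews earlier results. Sections 3.1–3.3 define the problem and the method, Section 3.4 gives the mistake bounds, and Section 3.5 treats dropout and regret. Section 4 establishes the limits of reweighting and Section 5 concludes. The proofs are in the appendices.

## 2. Related work

Batch reweighting is usually analyzed under the RIP or the null space property [4], [5]. Schemes with coordinate-dependent smoothing are discussed in [6].

Among online methods that need no such condition, Winnow [7] makes $\mathcal O(\|u\|_1^2\max_t\|x_t\|_\infty^2\log d)$ mistakes. Cutting-plane learners [8] pay at least linearly in the dimension $d$. The shattering estimates of Mendelson and Schechtman [9] show that, in the batch setting, the capacity of an $l_1$-ball on Euclidean inputs grows only linearly with its radius.

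The closest results concern a question of Guzmán [10] on minimizing an $l_q$-Lipschitz convex function over an $l_p$-ball.

- Bullins, Guzmán, Martínez-Rubio and Molina [11] determined the oracle complexity, and the sequential fat-shattering dimension, up to logarithmic factors. Their strategy takes exponential time.
- Martínez-Rubio and Guzmán [12] obtained the same rates in randomized polynomial time by chasing nested convex sets. Their bounds carry logarithmic factors, including in $d$.
- Loginov et al. [13] treat $p=1$, $q=2$ with the Steiner point.

For separable data these techniques yield $\widetilde{\mathcal O}(\|u\|_1)$ mistakes, so that exponent should be credited to them. The results of [11], [12] also cover non-Euclidean inputs, which we do not.

We remove all logarithms, the dimension and the randomization. We also handle data on which no vector is consistent, where the nested sets would become empty. Finally, we determine the complexity of nonconvex sparse classes, for which linear and unrestricted learners differ exponentially.

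Our tools have the following origins.

- Lemma 2 is a penalized version of the volume argument behind the method of inscribed ellipsoids [14].
- The constraint used for separable data appears in confidence-weighted learning [15].
- Our objective resembles a Gaussian variational approximation [16] to aggregation with a Laplace prior [17].
- The prior in Theorem 5, and its analysis by translation, come from Dalalyan and Tsybakov [18] and Gerchinovitz [19]. Their method also gives the rate $T^{1/3}$ of Theorem 3, through a mixture that is not log-concave and without a feature budget.
- Sampling the weights of a classifier according to their squares was used for compression in [20].

## 3. Reweighted Methods

### 3.1. Problem statement

At round $t=1,\dots,T$ the learner receives $x_t\in\mathbb R^d$, predicts, and then sees the label $y_t$. **We assume $\|x_t\|_2\le1$ throughout.** There is no distributional assumption. Except in Section 3.5, $y_t\in\{-1,1\}$. Logarithms are natural unless a base is shown.

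A *linear learner* chooses $w_t$ before seeing $x_t$, and we count a mistake whenever $y_t\langle w_t,x_t\rangle\le0$. The number of mistakes is $M$. We say that $u$ *separates* the sequence if $y_t\langle u,x_t\rangle\ge1$ for all $t$. The cumulative hinge loss of $u$ is

$$L(u)=\sum_t\max\{0,1-y_t\langle u,x_t\rangle\}.$$

Comparing coordinates gives

$$\Phi(u)\le\|u\|_2^2,\qquad\Phi(u)\le2\|u\|_p^p\ \ (1\le p\le2),\qquad\Lambda(u)\le\tfrac2p\|u\|_p^p\ \ (0<p\le2).\tag{2}$$

### 3.2. Reweighted regularization with self-tuned smoothing

Let $\zeta$ be uniform on $[-1,1]$. For a convex function $\phi$ and $s\ge0$ define

$$\bar\phi(m,s)=\mathbb E\,\phi(m+s\zeta).$$

This function is jointly convex. It is nondecreasing in $s$, because $\zeta$ is symmetric.

For $\phi=|\cdot|$ we write $H$ in place of $\bar\phi$. Thus $H(m,s)=(m^2+s^2)/(2s)$ if $|m|<s$, and $H(m,s)=|m|$ otherwise.

Besides $w$ we maintain a positive definite matrix $\Sigma$. Put $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$ and $\epsilon_i=(\Sigma^{(ii)})^{1/2}$. Our regularizer is

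$$\psi(w,\Sigma)=\sum_{i=1}^d\big(2H(w^{(i)},\epsilon_i)-1\big)-\tfrac12\log\det\Sigma.\tag{3}$$

Given convex losses $\phi_\tau\ge0$ and a convex set $\mathcal W\ni0$, we minimize

$$F_t(w,\Sigma)=\psi(w,\Sigma)+\sum_{\tau\le t}\bar\phi_\tau\big(\langle w,x_\tau\rangle,\|x_\tau\|_\Sigma\big)\tag{4}$$

over $w\in\mathcal W$ and $\Sigma\succ0$. The infimum is denoted by $F_t^*$.

Eq. (3) is a reweighted $l_2$ penalty. Indeed,

$$2H(w^{(i)},\epsilon_i)=\min_{0<\Theta\le1/\epsilon_i}\big\{\Theta\,(w^{(i)})^2+1/\Theta\big\},$$

and the minimum is attained at $\Theta^{(ii)}=1/\max\{|w^{(i)}|,\epsilon_i\}$. For smooth losses and $\mathcal W=\mathbb R^d$, the minimizer of Eq. (4) therefore satisfies

$$w^{(i)}=-t\,\hat g^{(i)}/(2\Theta^{(ii)}),$$

where $\hat g$ is the average gradient of the smoothed losses at that minimizer.

This has the form of the reweighted $l_2$-RDA step of [1], with three differences. The weights correspond to $p=1$. Past gradients are re-evaluated. The smoothing parameter $\epsilon$ of [1] is replaced by an optimized matrix, which smooths the losses as well as the penalty.

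### 3.3. The algorithm

> **Algorithm 1: Reweighted learning with self-tuned smoothing**
>
> **Data:** a set $\mathcal W$, a rule for choosing $\phi_t$, a tolerance $\delta>0$
>
> 1. Set $w_1=0$ and $\Sigma_1=I$.
> 2. For $t=1,2,\dots$:
>    - Predict with $w_t$, observe $y_t$, and choose $\phi_t$.
>    - If $\phi_t\equiv0$, keep the current pair.
>    - Otherwise find $(w_{t+1},\Sigma_{t+1})$ with $F_t(w_{t+1},\Sigma_{t+1})\le F_t^*+\delta$.

For classification we take $\mathcal W=\mathbb R^d$, and $\phi_t\equiv0$ on rounds without a mistake. On a mistake we use one of two rules.

**Hard rule.** Set $\phi_t(v)=0$ if $y_tv\ge0$ and $\phi_t(v)=\infty$ otherwise. This adds the constraint $y_t\langle w,x_t\rangle\ge\|x_t\|_\Sigma$. Take $\delta=1/200$.

**Soft rule,** with a parameter $\alpha\in(0,1)$. Set $\phi_t(v)=\ell(\alpha y_tv)/36$ and $\delta=\alpha^2/108$. Here

$$\ell(v)=\int_0^1\max\{0,b-v\}\,db$$

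is the smoothed hinge loss. It equals $\frac12-v$ for $v\le0$, equals $\frac12(1-v)^2$ on $[0,1]$, and vanishes for $v\ge1$.

Each update is a convex program in $(w,\Sigma^{1/2})$. In the real-number model its cost is polynomial in the number of stored examples and the number of features occurring in them. It also depends polynomially on $\log(1/\delta)$ and, for the hard rule, on $\log(2+\Phi(u))$. Details are in Appendix A.

### 3.4. Analysis for classification

**Theorem 1.** *For every $u$ that separates the sequence, Algorithm 1 with the hard rule satisfies*

$$M\le9\,d\log\big(1+\Phi(u)/d\big)\le9\,\Phi(u).\tag{5}$$

The algorithm needs no information about $u$. By Eq. (2), it has the Perceptron bound up to a constant, a cutting-plane bound, and the bound $18\|u\|_1$, all at once.

If a $k$-sparse unit vector has margin $\gamma$, then $M\le18\sqrt k/\gamma$. For another example, take binary inputs with at most $k$ active features, separated with unit margin by $k$ weights equal to $\pm1$. After normalizing the inputs, Eq. (5) gives $18k^{3/2}$. The Perceptron and Winnow bounds are both at least of order $k^2$.

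For i.i.d. separable data, Eq. (5) also shows that an iterate chosen uniformly from $w_1,\dots,w_T$ has expected test error at most $9\Phi(u)/T$.

The next theorem drops separability.

**Theorem 2.** *For every sequence and every $u\in\mathbb R^d$, Algorithm 1 with the soft rule satisfies*

$$M\le\frac{L(u)+36\,\Phi(u)/\alpha}{1-\alpha}.\tag{6}$$

*If $\alpha$ is tuned to known bounds $L(u)\le L_0$ and $\Phi(u)\le\Phi_0$, with $\Phi_0>0$, then*

$$M\le L_0+12\sqrt{L_0\Phi_0}+144\,\Phi_0.$$

Up to constants in the last two terms, this is the classical bound $L+\|u\|_2\sqrt L+\|u\|_2^2$ for the Perceptron [21], with $\Phi(u)$ in place of $\|u\|_2^2$.

The hard rule also applies to the optimization problem of [10]–[13].

**Corollary 1.** *Let $1\le p\le2$. Let $f$ be convex on $\{v:\|v\|_p\le R\}$, with an oracle returning values and subgradients of Euclidean norm at most $G$. A deterministic algorithm finds an $\varepsilon$-minimizer with at most $18(GR/\varepsilon)^p+1$ queries, in time polynomial in $d$ and $GR/\varepsilon$.*

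When $d$ exceeds the number of queries, this matches the classical resisting-oracle lower bound [22], [10] up to an absolute constant.

### 3.5. Reweighted dropout

The iterates of Algorithm 1 need not be sparse. In [1], a Pegasos-type solver regularizes feature $i$ with probability

$$p^{(i)}=\frac{(w^{(i)})^2}{1+(w^{(i)})^2}.\tag{7}$$

We use these probabilities to keep the weights themselves. Independently for each $i$, let $\hat w^{(i)}=w^{(i)}/p^{(i)}$ with probability $p^{(i)}$, and $\hat w^{(i)}=0$ otherwise.

With this choice $\hat w$ is unbiased, and every coordinate with $w^{(i)}\ne0$ has variance exactly one. Hence

$$\operatorname{Var}\langle\hat w,x\rangle\le\|x\|_2^2,\qquad\mathbb E\|\hat w\|_0=\sum_ip^{(i)}\le\tfrac12\|w\|_1.\tag{8}$$

Now let $y_t\in[-1,1]$, and let $[v]$ denote $v$ clipped to $[-1,1]$. A learner has *budget $k$* if it predicts $\hat y_t=[\langle v_t,x_t\rangle]$, where $v_t$ is chosen before $x_t$ is seen and $\mathbb E\|v_t\|_0\le k$. Its regret on a fixed sequence is

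$$\mathbf R_T=\mathbb E\sum_t(y_t-\hat y_t)^2-\min_{\|u\|_1\le B}\sum_t(y_t-\langle u,x_t\rangle)^2.$$

**Dropout rule,** with a parameter $k$. Put $\sigma=B/(2k)$, $\mathcal W=\{w:\|w\|_1\le2k\}$ and $\delta=1/(108T)$. Use $\phi_t(v)=(y_t-\sigma v)^2/108$ on every round, and predict with $v_t=\sigma\hat w_t$.

**Theorem 3.** *Let $T^{-1/2}\le B\le T$, $k\ge\max\{1,B\}$ and $k_*=(B^2T)^{1/3}$.*

*(a) Algorithm 1 with the dropout rule and parameter $\min\{k,k_*\}$ has budget $k$. On every sequence,*

$$\mathbf R_T\le434\,k_*+\frac{B^2T}{3k^2}.$$

*(b) If $d\ge3k_*$, then every learner with budget $k$ has, on some sequence,*

$$\mathbf R_T\ge\max\Big\{\frac{k_*}4,\frac{B^2T}{18k^2}\Big\}.$$

*The bound $k_*/4$ holds for all learners, with or without a budget.*

For fixed $B$ the regret is thus of order $T^{1/3}$, whereas the standard dimension-free guarantee for RDA is of order $\sqrt T$. To attain it, a budget of order $T^{1/3}$ is necessary and sufficient.

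## 4. Limits of reweighting

A *profile* is a vector $a\in(0,\infty)^n$. Let $\mathcal K(a)\subset\mathbb R^d$ consist of all vectors obtained by placing the entries of $a$, with arbitrary signs, in distinct coordinates, and zeros elsewhere. In the lower bounds below the learner may know $a$.

### 4.1. Linear learners

**Theorem 4.** *Let $d\ge n+\|a\|_2^2$. For every deterministic linear learner there is a sequence, separated by some $u\in\mathcal K(a)$, on which*

$$M\ge\Phi(a)/3-1.$$

*The same holds for randomized linear learners if the examples may depend on the current $w_t$.*

Hence Theorem 1 is optimal for each profile separately. No other penalty improves its order within this class of learners, even an exactly minimized $l_0$ penalty. The proof adapts Angluin's argument for singletons [23].

### 4.2. Unrestricted learners

**Theorem 5.** *(a) There is a deterministic learner, not claimed to be efficient, such that for every sequence and every $u$,*

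$$M\le40\,\Lambda(u)+4\,\#\{t:y_t\langle u,x_t\rangle<1\}.$$

*(b) Let $d\ge n+\|a\|_2^2$. Every learner, even a randomized one, has $\mathbb EM\ge(\Lambda(a)-1)/4$ on some sequence separated by a vector in $\mathcal K(a)$.*

The log-sum penalty is therefore the optimal mistake bound itself, up to constants. Table 1 specializes the results to sparse targets.

*Table 1: Order of the mistake bound for $k$-sparse unit vectors with margin $\gamma\le k^{-1/2}$, in high dimension.*

| Learner | Mistakes |
|---|---|
| Perceptron | $1/\gamma^2$ |
| Best deterministic linear learner, and Algorithm 1 | $\sqrt k/\gamma$ |
| Best unrestricted learner | $k\log(1+1/(k\gamma^2))$ |

### 4.3. Polynomial-time learners

The last result is conditional. Hypotheses of the following form were introduced for sparse regression, with low-degree evidence, by Kelner, Koehler, Meka and Rohatgi [24] and by Buhai, Ding and Tiegel [25]. Our reduction follows their idea of predicting one coordinate from the others.

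**Hypothesis 1.** Fix any $\nu\in(0,1)$. Let $D=\lceil s^{2+\nu}\rceil$, and let $v\in\mathbb R^D$ be uniform among vectors with $s$ nonzero entries equal to $\pm s^{-1/2}$. No randomized polynomial-time test, given $\lceil s^{2-\nu}\rceil$ independent samples, distinguishes

$$\mathcal N(0,I)\quad\text{from}\quad\mathcal N\big(0,\,I-(1-s^{-1-\nu})vv^\top\big)$$

with error probabilities tending to zero as $s\to\infty$.

**Theorem 6.** *Assume Hypothesis 1, and fix $c\in(0,1]$ and $p\in(0,1)$. Put $b=k^c$. No randomized learner that is given $k$ and runs in time polynomial in $d$, $T$ and $k$ guarantees*

$$\mathbb EM=\mathcal O\big(k\,b^p\log^{\mathcal O(1)}(dT)\big)$$

*on all sequences separated by a $k$-sparse $u$ with $\|u\|_\infty\le b$.*

Theorem 1 gives $18kb$ mistakes on these sequences. Under the hypothesis, its exponent of $b$ is therefore optimal among all efficient learners. In particular, no efficient learner achieves $\mathcal O(\Lambda(u))$, or $\mathcal O(\|u\|_p^p)$ for any $p<1$.

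## 5. Conclusion

On Euclidean inputs, sparsity improves online prediction without any condition on the design. Reweighting with self-tuned smoothing replaces the squared norm in the Perceptron bound by the Huber penalty, and no deterministic linear learner does better in high dimension. The remaining step to the log-sum penalty is possible for unrestricted learners. Under Hypothesis 1 it is impossible in polynomial time.

Algorithm 1 is much more expensive per update than the first-order schemes of [1], and we do not claim our upper bounds for those schemes. It remains open how much memory these bounds require, and whether Theorem 6 extends to $c>1$.

## Appendix A

### Proof of Theorem 1

We first show that at the midpoint of two solutions the smoothing can be increased at no cost.

**Lemma 1.** *Let $\phi$ be the absolute value, the square, the loss $\ell$, or the function equal to $0$ on $[0,\infty)$ and $\infty$ elsewhere. It may be composed with an affine map and multiplied by a positive constant. Then for all $m,m'\in\mathbb R$ and $s,s'\ge0$, with $\Delta=(m'-m)/2$,*

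$$\bar\phi\Big(\frac{m+m'}2,\sqrt{ss'+\Delta^2}\Big)\le\frac{\bar\phi(m,s)+\bar\phi(m',s')}2.\tag{9}$$

*Proof.* We start with the absolute value, for which

$$H(m,s)=\min\{a^2+b^2:\ a,b\ge0,\ a^2-b^2=m,\ (a+b)^2\ge s\}.\tag{10}$$

This is clear if $m=s=0$. Otherwise $r=(a+b)^2$ ranges over $[\max\{|m|,s\},\infty)$. The objective equals $(r+m^2/r)/2$, which is nondecreasing on that range, and its value at the left endpoint is $H(m,s)$.

Let $(a,b)$ and $(a',b')$ attain Eq. (10) for $(m,s)$ and $(m',s')$. Put

$$P=\sqrt{(a^2+a'^2)/2},\qquad Q=\sqrt{(b^2+b'^2)/2}.$$

Then $P^2-Q^2=(m+m')/2$. In $\mathbb R^2$ we have

$$\big(\Delta,\,(a+b)(a'+b')\big)=\Big(\frac{a'^2-a^2}2,\,aa'\Big)+\Big(\frac{b^2-b'^2}2,\,bb'\Big)+(0,\,ab'+a'b).$$

The three vectors on the right have lengths $P^2$, $Q^2$ and at most $2PQ$. The vector on the left has length at least $\sqrt{ss'+\Delta^2}$. Hence $\sqrt{ss'+\Delta^2}\le(P+Q)^2$.

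So $(P,Q)$ is feasible in Eq. (10) for the left side of Eq. (9). Its value $P^2+Q^2$ is the right side. This proves Eq. (9) for the absolute value.

Affine functions satisfy Eq. (9) with equality. The inequality is preserved by affine changes of the argument, nonnegative mixtures and increasing limits. It therefore holds for

$$\max\{0,b-v\}=\tfrac12(|v-b|+b-v),$$

for $\ell$, and for $\lim_{j\to\infty}j\max\{0,-v\}$.

For the square, $\bar\phi(m,s)=m^2+s^2/3$. Eq. (9) then reduces to $(ss'+\Delta^2)/3\le\Delta^2+(s^2+s'^2)/6$, which holds. ∎

Define the increasing function

$$\kappa(\theta)=\log\Big(1+\frac{\theta^2}{4(1+\theta)}\Big),\qquad\theta\ge0.$$

From $\log(1+x)\ge x/(1+x)$ and a direct evaluation we get

$$\kappa(\theta)\ge\frac{\theta^2}{(2+\theta)^2}\ge\frac{\min\{\theta,1\}^2}9,\qquad\kappa(1)=\log\frac98>\frac19+\frac1{200}.\tag{11}$$

**Lemma 2.** *Let $F$ have the form of Eq. (4), with losses as in Lemma 1 and finite infimum $F^*$. Suppose $F(w,\Sigma)\le F^*+\delta$. For any $w'\in\mathcal W$, $\Sigma'\succ0$ and $x$, put*

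$$\theta=|\langle w'-w,x\rangle|/\|x\|_{\Sigma'},$$

*with $\theta=0$ if $x=0$. Then*

$$F(w',\Sigma')\ge F^*-\delta+\kappa(\theta).$$

*Proof.* We may assume $x\ne0$ and $F(w',\Sigma')<\infty$. By simultaneous diagonalization, write $\Sigma=CC^\top$ and $\Sigma'=CS^2C^\top$ with $S=\operatorname{diag}(S_1,\dots,S_d)\succ0$. Put

$$\bar w=\frac{w+w'}2,\qquad h=\frac{w'-w}2,\qquad\Gamma=CSC^\top,\qquad\rho=\frac{\|x\|_\Sigma}{\|x\|_{\Sigma'}}.$$

Apart from a constant and the determinant, $F$ is a sum of terms $\bar\phi(\langle w,z\rangle,\|z\|_\Sigma)$. The terms of the regularizer have $z=e_i$.

*Case $\rho\le1+\theta$.* Cauchy–Schwarz gives $\|z\|_\Gamma^2\le\|z\|_\Sigma\|z\|_{\Sigma'}$ for every $z$. Thus $\Sigma''=\Gamma+hh^\top$ satisfies

$$\|z\|_{\Sigma''}^2\le\|z\|_\Sigma\|z\|_{\Sigma'}+\langle h,z\rangle^2.$$

By Lemma 1 and monotonicity in $s$, each term at $(\bar w,\Sigma'')$ is at most the average of its values at $(w,\Sigma)$ and $(w',\Sigma')$. Moreover,

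$$\log\det\Sigma''=\tfrac12(\log\det\Sigma+\log\det\Sigma')+\log(1+h^\top\Gamma^{-1}h).$$

Since $F(\bar w,\Sigma'')\ge F^*$, it follows that

$$F(w,\Sigma)+F(w',\Sigma')\ge2F^*+\log(1+h^\top\Gamma^{-1}h).$$

Finally,

$$h^\top\Gamma^{-1}h\ge\frac{\langle h,x\rangle^2}{\|x\|_\Gamma^2}\ge\frac{\theta^2}{4\rho}\ge\frac{\theta^2}{4(1+\theta)},$$

which gives the claim.

*Case $\rho>1+\theta$.* Take $\Sigma''=C\big(\frac{I+S}2\big)^2C^\top$. Then $\|z\|_{\Sigma''}\le(\|z\|_\Sigma+\|z\|_{\Sigma'})/2$. By convexity and monotonicity, each term at $(\bar w,\Sigma'')$ is again at most the average. Comparing determinants gives

$$F(w,\Sigma)+F(w',\Sigma')\ge2F^*+\sum_i\log\frac{(1+S_i)^2}{4S_i}.$$

All summands are nonnegative, and $\min_iS_i\le1/\rho<1/(1+\theta)$. The function $\log\frac{(1+r)^2}{4r}$ decreases on $(0,1]$ and equals $\kappa(\theta)$ at $r=1/(1+\theta)$. This gives the claim. ∎

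We now evaluate the regularizer. By Hadamard's inequality and $2H(m,s)\ge s$,

$$\psi(w,\Sigma)\ge\sum_i(\epsilon_i-1-\log\epsilon_i)\ge0.$$

So $F_0^*=0$, attained at $(w_1,\Sigma_1)$. Direct substitution gives, for $\lambda>0$,

$$\psi(\lambda u,\lambda^2I)=\lambda(\Phi(u)+d)-d-d\log\lambda.\tag{12}$$

In particular $\psi(u,I)=\Phi(u)$.

Apply Lemma 2 to $F_{t-1}$, the pair $(w_t,\Sigma_t)$ and $x=x_t$. With $\theta=|\langle w'-w_t,x_t\rangle|/\|x_t\|_{\Sigma'}$ it gives

$$F_t^*\ge F_{t-1}^*-\delta+\inf_{w',\Sigma'}\Big\{\kappa(\theta)+\bar\phi_t\big(\langle w',x_t\rangle,\|x_t\|_{\Sigma'}\big)\Big\}.\tag{13}$$

Consider a mistake under the hard rule. The last term is finite only if $y_t\langle w',x_t\rangle\ge\|x_t\|_{\Sigma'}$. Since $y_t\langle w_t,x_t\rangle\le0$ and $x_t\ne0$, this forces $\theta\ge1$. By Eq. (11), each mistake raises $F_t^*$ by at least $1/9$. Other rounds leave it unchanged.

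On the other hand, $(\lambda u,\lambda^2I)$ satisfies every constraint, because

$$y_t\langle\lambda u,x_t\rangle\ge\lambda\ge\lambda\|x_t\|_2.$$

Taking $\lambda=d/(\Phi(u)+d)$ in Eq. (12) yields $M/9\le F_T^*\le d\log(1+\Phi(u)/d)$. ∎

### Proof of Theorem 2

**Lemma 3.** *For all $r,\theta\ge0$ we have $\mathbb E\,\ell(r(\theta+\zeta))\ge\frac12-4\min\{\theta,1\}^2$.*

*Proof.* For $\theta>1/2$ the right side is negative, so let $\theta\le1/2$. The tangent lines of $\ell$ give

$$\ell(v)\ge\tfrac12-av-\tfrac12(1-a)^2\qquad(0\le a\le1).$$

Choose $a=1-\beta\mathbf 1\{\zeta>0\}$ with $\beta=4\theta/(1+2\theta)\le1$. Then

$$\mathbb E[a(\theta+\zeta)]=\theta-\beta\big(\tfrac\theta2+\tfrac14\big)=0,\qquad\tfrac12\mathbb E(1-a)^2=\tfrac{\beta^2}4\le4\theta^2.$$

Taking expectations in the tangent inequality proves the lemma. ∎

On a mistake, every pair $(w',\Sigma')$ satisfies $y_t\langle w',x_t\rangle\le\theta\|x_t\|_{\Sigma'}$. Since $\ell$ is nonincreasing, Lemma 3 with $r=\alpha\|x_t\|_{\Sigma'}$ gives

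$$\bar\phi_t\ge\tfrac1{72}-\tfrac19\min\{\theta,1\}^2.$$

Eqs. (11) and (13) then imply

$$F_T^*\ge M\Big(\frac1{72}-\frac{\alpha^2}{108}\Big).$$

The loss $\ell$ is nonincreasing and 1-Lipschitz, and its derivative is 1-Lipschitz. So for $s\le1$,

$$\mathbb E\,\ell(\alpha(m+s\zeta))\le\ell(\alpha m)+\frac{\alpha^2}6\le\frac{(1-\alpha)^2}2+\alpha\max\{0,1-m\}+\frac{\alpha^2}6.$$

Evaluating $F_T$ at $(u,I)$ gives

$$F_T^*\le\Phi(u)+\frac1{36}\Big[M\Big(\frac12-\alpha+\frac{2\alpha^2}3\Big)+\alpha L(u)\Big].$$

The two estimates combine to $\alpha(1-\alpha)M\le\alpha L(u)+36\Phi(u)$, which is Eq. (6).

With $L_0$ and $\Phi_0$, the right side of Eq. (6) is at most

$$\frac{L_0+36\Phi_0}{1-\alpha}+\frac{36\Phi_0}\alpha.$$

Its minimum over $\alpha$ is $\big(\sqrt{L_0+36\Phi_0}+6\sqrt{\Phi_0}\big)^2\le L_0+12\sqrt{L_0\Phi_0}+144\Phi_0$. ∎

### Proof of Corollary 1

Rescale so that $G=1$. If $\varepsilon\ge R$ the origin suffices, so assume $\varepsilon<R$. Take $\mathcal W=\{w:\|w\|_p\le R/\varepsilon\}$ and $\delta=1/200$.

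At round $t$, query $\varepsilon w_t$ and receive a subgradient $g_t$. Stop if $g_t=0$. Otherwise put $x_t=-g_t$, and let $\phi_t$ equal $0$ on $[\langle w_t,x_t\rangle,\infty)$ and $\infty$ elsewhere. As before, finiteness forces $\theta\ge1$, so $F_t^*\ge t/9$.

Let $u$ minimize $f$, and suppose none of the first $t$ queries is an $\varepsilon$-minimizer. Convexity gives $\langle u/\varepsilon-w_\tau,x_\tau\rangle>1\ge\|x_\tau\|_2$ for $\tau\le t$. Hence

$$t/9\le F_t(u/\varepsilon,I)=\Phi(u/\varepsilon)\le2(R/\varepsilon)^p.$$

We run the solver described next with $V=2(R/\varepsilon)^p$. If it fails, an earlier query was already an $\varepsilon$-minimizer, and we stop. In all cases we return the best query. ∎

### Cost of an update

Consider a feature that occurs in no stored example. Setting its weight to zero, and its row and column of $\Sigma$ to those of $I$, does not increase $F_t$, by Fischer's determinant inequality. So we may let $d$ count only the features that occur.

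Write $\Sigma=C^2$ with $C$ symmetric positive definite. Since $\|z\|_\Sigma=\|Cz\|_2$, the objective is convex in $(w,C)$.

Suppose $F_t(w,C^2)\le V$. We have $2H(m,s)\ge|m|+s/2$ and $s/4-\log s\ge-1$. With Hadamard's inequality these give

$$\sum_i\big(|w^{(i)}|+\epsilon_i/4\big)\le V+2d.$$

Also $\det C\ge e^{-V-d}$, because $H\ge0$. So $(w,C)$ lies in a ball of radius $\mathcal O(V+d)$, and the least eigenvalue of $C$ is at least $e^{-\operatorname{poly}(V,d)}$.

Halving $C$ makes all hard constraints strict. If $\mathcal W$ is a ball, we also shrink $w$ slightly. This produces a feasible ball of radius $e^{-\operatorname{poly}(V,d)}$ on which the objective is at most $\operatorname{poly}(V,d,t)$.

Consequently, whenever $F_t^*\le V$, the ellipsoid method [22] finds a $\delta$-minimizer in time $\operatorname{poly}(V,d,t,\log(1/\delta))$. If $V$ is unknown, we double it until the returned value is at most $V$.

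For the hard rule, $F_t^*\le d\log(1+\Phi(u)/d)$. For the soft and dropout rules, $F_t^*\le F_t(0,I)$, which is at most the number of stored examples.

## Appendix B

### Proof of Theorem 3

**(a)** We first analyze the dropout rule with an arbitrary parameter $k$. By Eq. (8) it has budget $k$.

Put $r_t=|y_t-[\sigma\langle w_t,x_t\rangle]|\le2$. For a pair $(w',\Sigma')$ write $m'=\langle w',x_t\rangle$ and $s'=\|x_t\|_{\Sigma'}$. Clipping does not increase the distance to $y_t$, so

$$r_t\le|y_t-\sigma m'|+\theta\sigma s'.$$

By Cauchy–Schwarz,

$$r_t^2\le(1+3\theta^2)\Big((y_t-\sigma m')^2+\frac{\sigma^2s'^2}3\Big)=108(1+3\theta^2)\,\bar\phi_t(m',s').$$

Since $r_t^2\le4$ and $\bar\phi_t\ge0$, this implies $108\,\bar\phi_t\ge r_t^2-12\min\{\theta,1\}^2$. Eqs. (11) and (13) now give

$$F_t^*\ge F_{t-1}^*+r_t^2/108-\delta.$$

For $\|u\|_1\le B$ we have $u/\sigma\in\mathcal W$ and $\Phi(u/\sigma)\le4k$. Summing over $t$ and evaluating $F_T$ at $(u/\sigma,I)$ yields

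$$\sum_tr_t^2\le\sum_t(y_t-\langle u,x_t\rangle)^2+\frac{\sigma^2T}3+432k+1.$$

The function $v\mapsto(y_t-[v])^2-v^2$ is concave: it is concave on each of its three pieces, and its derivative does not jump upwards at $\pm1$. By Jensen's inequality and Eq. (8), dropout adds at most $\sigma^2$ to the expected loss of each round. Thus

$$\mathbf R_T\le\frac{4\sigma^2T}3+432k+1=\frac{B^2T}{3k^2}+432k+1.$$

Replacing $k$ by $\min\{k,k_*\}$, and using $B^2T=k_*^3$ and $k_*\ge1$, proves (a).

**(b)** Let $N=\lfloor k_*\rfloor$, so that $1\le N\le T$. Let $n=\lfloor T/N\rfloor\ge T/(2N)$. Present each of $e_1,\dots,e_N$ for $n$ rounds with independent uniform labels $\pm1$. Fill the remaining rounds with $(x,y)=(0,0)$.

Any learner has expected loss at least $nN$. Let $Y_i$ be the sum of the labels of $e_i$, and take $u^{(i)}=\operatorname{sign}(Y_i)/\sqrt{2n}$. Then $\|u\|_1\le N^{3/2}/\sqrt T\le B$.

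The Khinchin inequality gives $\mathbb E|Y_i|\ge\sqrt{n/2}$ [26]. So $u$ has expected loss at most $n-1+\frac12$ on each block. The expected regret is at least $N/2\ge k_*/4$.

If $k>k_*$, the second lower bound is smaller than the first. Otherwise let $N=\lceil2k\rceil\le3k\le d$. Draw $x_t$ independently and uniformly from $e_1,\dots,e_N$, with $y_t=B/N\le1$.

The vector with these $N$ coordinates equal to $B/N$ has zero loss. A learner with budget $k$ predicts zero with probability at least $1/2$ on each round. Its expected regret is at least $TB^2/(2N^2)\ge B^2T/(18k^2)$.

In both constructions, some realization of the sequence attains at least the expected regret. ∎

## Appendix C

### Proof of Theorem 4

We specify vectors $z_t$ with $\|z_t\|_2\le1$ and $\langle w_t,z_t\rangle\le0$, and present $(x_t,y_t)=(-z_t,-1)$. Each such round is a mistake, even under the convention $\operatorname{sign}0=1$. Different parts of the profile use disjoint blocks of coordinates, so their constraints do not interact.

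*Large entries.* For an entry $b\ge1$, take a block $A$ of $N=\lfloor b\rfloor$ coordinates. First present $z=\chi\mathbf 1_A/\sqrt N$, with the sign $\chi$ chosen so that $\langle w_t,z\rangle\le0$. Every candidate $\chi be_i$, $i\in A$, has margin $b/\sqrt N\ge1$.

While $r=|A|\ge2$, let $j$ maximize $\chi w_t^{(j)}$ over $A$. Present

$$z=\chi(\mathbf 1_A-re_j)/b,$$

and delete $j$ from $A$. We have $\langle w_t,z\rangle\le0$ and $\|z\|_2^2=r(r-1)/b^2\le1$. Every remaining candidate has margin exactly one.

One candidate survives. The number of mistakes is $N\ge(2b-1)/3$.

*Small entries.* Let $Q$ be the sum of squares of the entries below one. Group them greedily into vectors of squared norm in $[1,2)$, leaving a remainder of squared norm below one. There are at least $(Q-1)/2$ groups.

For a group $v$, present $z=\chi v/\|v\|_2$ with $\langle w_t,z\rangle\le0$, and put $\chi v$ in the target. The remainder goes in unused coordinates.

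The construction uses at most $n+\|a\|_2^2$ coordinates and forces at least $\Phi(a)/3-1$ mistakes. ∎

### Proof of Theorem 5

**(a)** Let $\xi\in\mathbb R^d$ have independent coordinates with density $\frac2\pi(1+r^2)^{-2}$. They are symmetric and have variance one. Let $\mu$ be the law of $\xi$.

Run Weighted Majority [27] over the classifiers $\operatorname{sign}\langle v,\cdot\rangle$ with initial measure $\mu$. After each mistake, halve the weight of every $v$ that erred on that round. Let $N(v)$ be the number of halvings of $v$. Then

$$\int2^{-N(v)}\,d\mu(v)\le(3/4)^M.$$

Let $\mu'$ be the law of $2u+\xi$. Changing measure and applying Jensen's inequality gives

$$M\log\tfrac43\le\mathrm{KL}(\mu'\|\mu)+\log2\cdot\mathbb E_{\mu'}N.\tag{14}$$

If $y_t\langle u,x_t\rangle\ge1$, then $2u+\xi$ errs only when $y_t\langle\xi,x_t\rangle\le-2$. By symmetry and Chebyshev's inequality this has probability at most $1/8$. Thus

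$$\mathbb E_{\mu'}N\le M/8+\#\{t:y_t\langle u,x_t\rangle<1\}.$$

For a single coordinate $\xi_1$ shifted by $h$, symmetry shows that the divergence equals

$$\mathbb E\log\frac{(1+(\xi_1+h)^2)(1+(\xi_1-h)^2)}{(1+\xi_1^2)^2}\le2\,\mathbb E\log\frac{1+\xi_1^2+h^2}{1+\xi_1^2}\le2\log(1+h^2).$$

Therefore

$$\mathrm{KL}(\mu'\|\mu)\le2\sum_i\log\big(1+4(u^{(i)})^2\big)\le8\Lambda(u).$$

Since $\log\frac43-\frac18\log2>\frac15$ and $5\log2<4$, Eq. (14) proves (a).

**(b)** For an entry $b\ge1$, let $j=\lfloor\log_2b^2\rfloor$. Take a block of $2^j$ coordinates indexed by $\omega\in\{-1,1\}^j$. On this block consider the $j+1$ unit vectors

$$2^{-j/2}\mathbf 1\qquad\text{and}\qquad2^{-j/2}(\omega_l)_\omega,\quad l=1,\dots,j.$$

The candidates $\pm be_\omega$ realize all labelings of these vectors, with margin $b2^{-j/2}\ge1$. Also $j+1\ge\frac12\log(1+b^2)$.

Each group of small entries from the proof of Theorem 4 adds one more vector whose label can be chosen freely. There are at least $(Q-1)/2$ groups, and $Q$ is at least the contribution of the small entries to $\Lambda(a)$.

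So $\mathcal K(a)$ realizes, with margin one, all labelings of at least $(\Lambda(a)-1)/2$ inputs. Under uniform random labels any learner errs on half of them in expectation. ∎

### Proof of Theorem 6

Suppose such a learner exists. We construct a test that contradicts Hypothesis 1 for $\nu=(1-p)/2$. Put

$$n=\lceil s^{2-\nu}\rceil,\qquad N=\lfloor n/4\rfloor,\qquad k=\lceil(4\sqrt D)^{1/c}\rceil,\qquad J=\lfloor k/s\rfloor.$$

Then $4\sqrt D\le b\le8\sqrt D$ and $J\ge k/(2s)$. All these quantities are polynomial in $s$.

*The test.* For a coordinate $j$, let $g^{(-j)}$ denote a sample $g$ with that coordinate deleted. Keep the samples with $|g^{(j)}|\ge1$ and $\|g^{(-j)}\|_2\le2\sqrt D$, and turn each into an example

$$x=\frac{g^{(-j)}}{2\sqrt D},\qquad y=\operatorname{sign}g^{(j)}.$$

Let $Z_j$ consist of the first $N$ examples. If there are fewer, pad with zero inputs and uniform random labels.

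Generate $J-1$ further streams in the same way, from independent spiked instances conditioned on $v^{(j)}\ne0$. Insert $Z_j$ among them at a uniformly random position. Concatenate the streams, using a separate block of coordinates for each position.

Run the learner on this sequence, abandoning the run if it exceeds its time bound. Coordinate $j$ *accepts* if the run finishes with at most $N/4$ mistakes on $Z_j$. The test reports a spike if some coordinate accepts.

*Without a spike.* The labels of $Z_j$ are independent uniform signs, independent of all inputs and of the other streams. By Hoeffding's inequality and a union bound, the test errs with probability at most $De^{-N/8}=o(1)$.

*With a spike.* Fix $j$ and condition on $v^{(j)}\ne0$. The $J$ streams are then i.i.d.

The covariance is at most $I$, and $g^{(j)}$ has variance at least $1-1/s$. So for large $s$ each sample is kept with probability at least $0.3$. The variable $\eta=\sqrt s\,\langle v,g\rangle$ is centered Gaussian with variance $s^{-\nu}$. Hence, except with probability $\exp(-s^{\Omega(1)})$, no stream needs padding and every sample has $|\eta|\le1/2$.

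On this event, consider one stream and its spike $v$. Put $\chi=\operatorname{sign}v^{(j)}$ and $u=-4\chi\sqrt{Ds}\,v^{(-j)}$. Then

$$\langle u,x\rangle=2g^{(j)}-2\chi\eta,$$

so $y\langle u,x\rangle\ge1$. This vector has $s-1$ nonzero entries, each of magnitude $4\sqrt D\le b$. Joining the $J$ such vectors gives a $k$-sparse separator of the whole sequence, with entries bounded by $b$.

The position of $Z_j$ is independent of the concatenated sequence. So the expected number of mistakes on $Z_j$ is a fraction $1/J$ of the expected total. It is therefore at most

$$\mathcal O\big(s\,b^p\log^{\mathcal O(1)}s\big)+o(1)\le s^{1+p+\nu/2+o(1)}=s^{2-3\nu/2+o(1)}=o(N).$$

By Markov's inequality, $j$ fails to accept with conditional probability $o(1)$, uniformly in $j$. Since $v$ has exactly $s$ nonzero coordinates,

$$\Pr(\text{no coordinate accepts})\le\frac1s\sum_{j=1}^D\Pr\big(v^{(j)}\ne0\text{ and }j\text{ does not accept}\big)=o(1).$$

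The test runs in polynomial time and both of its error probabilities tend to zero, contradicting Hypothesis 1. ∎
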